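# Hiding Procurement Strategies in Federated Combinatorial Bandits: An All-or-Nothing Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Competing agents who buy from the same producers would like to pool what they learn about quality without revealing what they buy. We study $n$ agents, $m$ producers and $T$ rounds, with private costs, quality thresholds and capacities in $\{0,\dots,k\}$. All communication is by public broadcast. We require $(\epsilon,\delta)$-privacy for an agent's *entire* procurement strategy, with $\epsilon\le1$ and small $\delta>0$. Quality realisations are treated as random rather than secret, and regret counts lost revenue plus quality shortfall.

Up to logarithmic factors and an unavoidable additive $nmk$, the minimax regret is $m\sqrt{kT}\min\{n,\sqrt{mn}/\epsilon\}$. This rate persists when each agent's demand is matched by up to about $\sqrt{mn}/\epsilon$ agents. A polylogarithmic factor above that threshold, it falls to the non-private rate $m\sqrt{nkT}$. One algorithm, R-FCB, attains both rates using an exact optimisation oracle. We prove that the drop is impossible under pure privacy, and under user-level local privacy with small $\delta$.

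## 1 Introduction

Manufacturers often source components from a common pool of producers. Each manufacturer, or *agent*, has its own costs, capacities and quality standard, and learns a producer's quality only by buying from it. Sharing inspection results would speed up learning. It would also show competitors which producers an agent relies on, and in what volume.

Solanki, Kanaparthy, Damle and Gujar [2022] model this as a federated combinatorial multi-armed bandit (CMAB) with quality constraints. Their privacy requirement is unusual: the secret is the procurement history, not the rewards. They protect a single entry of that history and evaluate their algorithm by simulation. They leave open both regret bounds under privacy and the case where agents have overlapping sets of producers.

A competitor, however, wants more than one entry. It wants to know whether an agent buys from a producer at all. We therefore ask how much agents can learn together while hiding their whole strategies.

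**Our Approach and Contributions.** Suppose the public has an accurate estimate $x$ of a producer's quality. An agent that bought a unit of quality $X$ can broadcast a coin whose bias is proportional to the residual $X-x$. An agent that bought nothing broadcasts a fair coin. Averaged over $X$, the two coins are almost identical. As $x$ improves, buyers can amplify their residuals at no extra privacy cost, which improves $x$ again. With enough buyers this loop removes the cost of privacy. With too few, no algorithm can start it.

Write $M=kT$ and $n_*=\min\{n,\sqrt{mn}/\epsilon\}$. Call a market *$h$-thick* if each agent's demand for each producer is matched by at least $h$ agents (Definition 1). Throughout, $0<\epsilon\le1$. For $0<\delta\le\epsilon/(1200n\ln(300n))$, we obtain the following rates, up to powers of $L\asymp\ln(nmM/\delta)$ and an additive $nmk$.

| Setting | Minimax total regret |
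|---|---|
| No communication | $nm\sqrt M$ |
| No privacy | $m\sqrt{nM}$ |
| Private, $h\lesssim\sqrt{mn}/\epsilon$ (includes the worst case) | $mn_*\sqrt M$ |
| Private, $h\gtrsim L^3\sqrt{mn}/\epsilon$ | $m\sqrt{nM}$ |
| Private, all capacities known to equal $k$ | $m\min\{n_*\sqrt M,\ (n_*M)^{2/3}\}$ |

Our contributions are as follows.

1. We prove the lower bounds for arbitrary interactive broadcast algorithms (Theorems 1 and 2).
2. We show that pure privacy, and user-level local privacy with $\delta\le\epsilon^2/(mM)$, cannot produce the drop, even for identical agents (Theorem 3).
3. We introduce R-FCB, which needs no knowledge of $h$. On every instance it is private and gives each agent its stand-alone worst-case guarantee, up to logarithms. Both properties survive $\sqrt n$ agents who lie (Theorems 4 and 5).
4. We match the upper and lower bounds (Theorems 6 and 7). Since capacities may be zero, this addresses both open problems above.

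## 2 Related Work

*Combinatorial MAB.* The optimistic use of an oracle goes back to Chen et al. [2013]. Deva et al. [2021] study the single-agent problem with a quality constraint.

*Privacy-preserving federated MAB.* Dubey and Pentland [2020] and Zhou and Chowdhury [2023] protect single interactions in linear bandits. Huang et al. [2023] protect a client's entire data. Their upper bound needs a trusted server together with diversity and margin conditions. Without a trusted server, they show that user-level privacy inflates the $\sqrt T$ regret by at least $\min\{\epsilon^{-1/2},\sqrt n\}$. We show that, in thick markets, hiding the strategy alone costs only logarithmic factors.

*Private estimation.* The closest work is by Pla et al. [2024], on scalar mean estimation under user-level local privacy with unequal sample sizes. They shrink reports towards a public centre. Their lower bound contains the quantity $n\epsilon^2p^2$ for a data-rich fraction $p$ of users, which also drives our Theorem 2. Kent et al. [2024] treat equal sample sizes, and Cummings et al. [2023] treat unequal ones with a trusted server. These works protect the observations themselves.

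*Ideas we borrow.* Using the randomness of the data as privacy noise is the idea behind noiseless, coupled-worlds and Pufferfish privacy [Bhaskar et al., 2011; Bassily et al., 2013; Kifer and Machanavajjhala, 2014]. Re-centring on a private estimate appears in Joseph et al. [2019] and is iterated in CoinPress [Biswas et al., 2020]. We use tree-based counting [Dwork et al., 2010a; Chan et al., 2011] and the martingale analysis of privacy loss [Dwork et al., 2010b].

Our lower bounds use the product form of transcripts, as do Braverman et al. [2016] and Duchi and Rogers [2019]. Case (ii) of Theorem 3 adapts the Fisher information method of Barnes et al. [2020]. For ordinary non-interactive local privacy, a small $\delta$ gives no advantage [Bun et al., 2018]. Here it gives a polynomial one.

## 3 Preliminaries

### 3.1 Federated Combinatorial Multi-armed Bandits

There are $m$ producers and $n\ge2$ agents. Agent $j$ has a private *type* $\theta_j$, consisting of costs $c_{ij}\in[0,1]$, capacities $k_{ij}\in\{0,\dots,k\}$ and a threshold $\alpha_j\in[0,1]$. In each round it buys a vector $s$ with $s_i\in\{0,\dots,k_{ij}\}$.

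*Qualities.* Each unit from producer $i$ has an independent Bernoulli$(q_i)$ realisation, seen only by its buyer. We draw these in advance as a *tape* $X_j\in\{0,1\}^{m\times M}$ with law $\pi_q$, which agent $j$ reads as it buys. An *instance* consists of $q\in[0,1]^m$ and the $n$ types.

*Regret.* The revenue of $s$ is $r_j(s,q)=\sum_is_i(q_i-c_{ij})$. The vector is feasible if $\sum_is_i(q_i-\alpha_j)\ge0$. Let $\mathrm{OPT}_j$ be the best feasible revenue. The loss of a round is
$$\big(\mathrm{OPT}_j-r_j(s,q)\big)_++\Big(\sum_is_i(\alpha_j-q_i)\Big)_+\le 2mk .$$
We write $\mathcal R_j$ for agent $j$'s expected total loss, and $\mathcal R=\sum_j\mathcal R_j$.

Solanki et al. instead charge a fixed penalty, at most $mk$, for infeasibility. If every infeasible vector has shortfall at least $\gamma$, their regret is at most $\max\{1,mk/\gamma\}$ times ours. Our lower bounds use $\alpha_j=0$, where the two notions coincide.

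*Oracle.* Let $s(\theta,u)$ be an optimal feasible vector for type $\theta$ when the qualities are $u$, with ties broken by a fixed rule.

**Definition 1 (Thickness).** Agent $a$ *covers* agent $j$ at producer $i$ if $s_i(\theta_a,u)\ge s_i(\theta_j,u)$ whenever $q\le u\le\mathbf 1$. An instance is *$h$-thick* if, for every $i$ and $j$, at least $h$ agents cover $j$ at $i$, counting $j$ itself.

Every instance is 1-thick, and a *homogeneous* instance (all types equal) is $n$-thick. An instance is $h$-thick if each of its types occurs at least $h$ times. It is also $h$-thick if each producer $i$ has $h$ customers with $k_{ij}=k$, $c_{ij}<q_i$ and $\alpha_j\le q_i$, because these always order $k$ units.

*Communication.* Between rounds, agents broadcast bits interactively. The number of bits is bounded, but the bound is arbitrary. There is no trusted server or private channel. Agent $j$ has a private seed $\omega_j$, and $Y$ denotes the transcript. Its purchases are determined by its type and $V_j=(Y,X_j,\omega_j)$.

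Let $\kappa_j(\theta_j,X_j,y)$ be the probability that $j$ sends its part of $y$ when shown the rest of $y$. Then
$$\Pr[Y=y]=\prod_jf_j(\theta_j,q,y),\qquad f_j(\theta,q,y)=\sum_X\pi_q(X)\,\kappa_j(\theta,X,y).\tag{1}$$
The product remains a probability law if each factor uses its own $q$, or is averaged over its own prior on $(\theta,q)$. Indeed, it then describes a run with those inputs.

*Federated Regret Ratio (FRR).* We use the minimax version of the ratio of Solanki et al.: minimax regret with private communication, divided by minimax regret without communication.

### 3.2 Differential Privacy

Laws $P,P'$ are *$(\epsilon,\delta)$-close* if $P(B)\le e^\epsilon P'(B)+\delta$ for all events $B$, and vice versa.

**Definition 2 (Procurement Privacy).** An algorithm is *$(\epsilon,\delta)$-procurement-private* if, for every $q$ and any two type profiles differing in one agent's type, the laws of $Y$ are $(\epsilon,\delta)$-close.

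The probability includes the randomness of the tapes. By (1), the conditional law of the other agents' tapes and seeds given $Y$ does not depend on $\theta_j$. So the guarantee extends to the joint view of all $n-1$ competitors, including their purchases.

*User-level local privacy* is stronger. It requires closeness for all fixed types and tapes, when one agent's type and tape are both replaced.

For $\delta\in(0,1)$ put $L=\lceil20+4\ln(nmM/\delta)\rceil$. The notation $\tilde O,\tilde\Theta$ hides powers of $L$, and all other constants are absolute. Note that $\sqrt n\le n_*\le n$.

## 4 Non-private Federated Combinatorial Bandits

We first record two basic tools and the benchmark rates.

**Lemma 1.** If $q\le u\le\mathbf 1$, the loss of $s=s(\theta_j,u)$ is at most $2\sum_is_i(u_i-q_i)$.

*Proof.* The true optimum is feasible under $u$, so $r_j(s,u)\ge\mathrm{OPT}_j$. Also $s$ is feasible under $u$. Hence each term of the loss is at most $\sum_is_i(u_i-q_i)$. ∎

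We call $u_i-q_i$ the *overshoot*.

The *active* type has all costs $1/2$, all capacities $k$ and threshold $0$. With $\xi_i=q_i-1/2$ and $\varphi_i=2s_i/k-1\in[-1,1]$, its loss is
$$\frac k2\sum_i\big(|\xi_i|-\xi_i\varphi_i\big).\tag{2}$$
The *$\Delta$-prior* draws $z$ uniformly from $\{\pm1\}^m$ and sets $\xi=\Delta z$.

**Lemma 2.** Under the $\Delta$-prior, suppose an active agent's purchase is a function of a variable $V$ with $I(z;V)\le m/8$. Then its expected loss is at least $\Delta mk/4$.

*Proof.* Pinsker's inequality gives $\mathbb E[z_i\varphi_i]\le\sqrt{2I(z_i;V)}$. The $z_i$ are independent, so $\sum_iI(z_i;V)\le I(z;V)$. By concavity, the average of $\mathbb E[z_i\varphi_i]$ over $i$ is at most $1/2$. Now apply (2). ∎

**Theorem 1.** Without privacy, the minimax regret is $\tilde\Theta(nmk+m\sqrt{nM})$. Without communication, it is $\tilde\Theta(nmk+nm\sqrt M)$. Both lower bounds hold on homogeneous instances.

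*Proof.* Make all agents active. First-round purchases are independent of $z$, so Lemma 2 with $\Delta=1/2$ gives $\Omega(nmk)$. Since $\mathrm{kl}(\frac12\pm\Delta\,\|\,\frac12)\le4\Delta^2$, one tape carries at most $4\Delta^2mM$ nats about $z$. Apply Lemma 2 to all tapes and seeds with $\Delta=1/(10\sqrt{nM})$. Without communication, apply it to one tape and seed with $\Delta=1/(10\sqrt M)$.

For the upper bounds, use Hoeffding upper confidence bounds in Lemma 1. After $N$ units the overshoot is $O(\min\{1,\sqrt{L/N}\})$. With at most $k$ units per round, this sums to $O(k+\sqrt{LM})$ per agent and producer. Pooling all data replaces $(k,M)$ by $(nk,nM)$ for the group. ∎

## 5 R-FCB: Residual-reporting Federated Combinatorial Bandit

*Section Outline.* We first show what privacy must cost in thin markets. We then show that two stronger privacy notions cost about as much in homogeneous markets. Finally, we present R-FCB and prove its privacy and regret guarantees.

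### 5.1 Privacy Budget and Regret Trade-off

**Theorem 2.** Let $0\le\delta\le\epsilon/(1200n\ln(300n))$. Every $(\epsilon,\delta)$-procurement-private algorithm has:

(a) regret $\Omega(mn_*\sqrt M)$ on some $h$-thick instance, for each $h\le\min\{n,\,1+\sqrt{mn}/(400\epsilon)\}$;

(b) regret $\Omega(m\min\{n_*\sqrt M,(n_*M)^{2/3}\})$ on some instance whose capacities all equal $k$. This part needs privacy only among such instances.

The proof hides a few active agents among *idle* ones, where the idle type is a second fixed type. Use the $\Delta$-prior. Let agent $j$ be active, and let each other agent be independently active with probability $p$ and otherwise idle. For $a\ne j$, let $\nu_a$ be the expected number of units that $a$ buys when it is set to idle.

**Lemma 3.** Suppose $\Delta\le1/(10\sqrt M)$, $p\le\sqrt{m/n}/(50\epsilon)$ and $\Delta^2\sum_{a\ne j}\nu_a\le m/3000$. Then agent $j$ has expected regret at least $\Delta mM/4$.

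*Proof.* By Lemma 2 it suffices to show $I(z;V_j)\le m/8$. Put $\eta=1/(300n)$ and
$$F_a(z,y)=pf_a(\mathrm{act},q,y)+(1-p)f_a(\mathrm{idle},q,y),$$
$$G_a(y)=(1-\eta)f_a(\mathrm{idle},\tfrac12\mathbf 1,y)+\eta\,2^{-m}\sum_{z'}F_a(z',y).$$
Consider the run in which $j$ has a fair tape and each other agent has factor $G_a$. This gives a law for $V_j$ that does not depend on $z$. Using it as a reference,
$$I(z;V_j)\le4\Delta^2mM+\sum_{a\ne j}\mathbb E\ln\frac{F_a(z,Y)}{G_a(Y)}.\tag{3}$$

Fix $z$ and $a$, and let $W=f_j(\mathrm{act},q,\cdot)\prod_{a'\ne a,j}F_{a'}(z,\cdot)$. Multiplying $W$ by $F_a$, $G_a$, $f_a(\mathrm{act},q,\cdot)$, $f_a(\mathrm{idle},q,\cdot)$ and $f_a(\mathrm{idle},\frac12\mathbf 1,\cdot)$ gives probability laws $P,Q,P_1,P_0,P^\circ$, respectively. The term of (3) to be bounded is $\mathrm{KL}(P\|Q)$. We have
$$P=pP_1+(1-p)P_0,\qquad Q\ge(1-\eta)P^\circ,\qquad P\le(2^m/\eta)Q .$$
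Put $D=\mathrm{KL}(P_0\|P^\circ)$. These two runs differ only in the law of $a$'s units. By the chain rule, $D$ is at most $4\Delta^2$ times the expected number of units $a$ buys under $P_0$. Hence $\mathbb E_zD\le4\Delta^2\nu_a$.

By privacy, $P_1$ and $P_0$ are $(\epsilon,\delta)$-close. Let
$$B=\{y:P_0(y)>0,\ e^{-2\epsilon}\le P_1(y)/P_0(y)\le e^{2\epsilon}\}.$$
The set $\{P_1>e^{2\epsilon}P_0\}$ has $P_1$-mass at most $\delta/(1-e^{-\epsilon})\le2\delta/\epsilon$, and no larger $P_0$-mass. By symmetry, $B^c$ has mass at most $\tau=4\delta/\epsilon$ under each of $P_0,P_1,P$.

On $B$ write $P=P_0(1+x)$, so that $|x|\le7p\epsilon\le7$. Let $u=\ln(P_0/P^\circ)$. Using $\ln(1+x)\le x$,
$$\mathrm{KL}(P\|Q)\le\sum_BP_0\,(x+x^2+u+xu)+2\eta+\tau\ln(2^m/\eta).$$
We bound the terms as follows.

- We have $\sum_BP_0x=P(B)-P_0(B)\le\tau$.
- Let $\tau_0=P_0(B^c)$. The log-sum inequality gives $\sum_BP_0u\le D+\tau_0\ln(1/\tau_0)\le D+\eta+\tau\ln(1/\eta)$.
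- The function $\psi(u)=e^{-u}-1+u$ satisfies $\psi(u)\ge\min\{u^2,|u|\}/3$ and $\sum P_0\psi(u)\le D$. Treating $|u|\le1$ and $|u|>1$ separately gives $xu\le x^2/2+21\psi(u)$.

Therefore
$$\mathrm{KL}(P\|Q)\le74p^2\epsilon^2+22D+3\eta+\tau\big(1+m+2\ln(1/\eta)\big).$$
Average over $z$ and sum over $a$. By the hypotheses, the four terms contribute at most $0.03m$, $0.03m$, $0.01m$ and $0.01m$. The first term of (3) is at most $0.04m$. The total is below $m/8$. ∎

*Proof of Theorem 2.* Make each agent independently active with probability $p$.

(a) Give the idle type zero capacities, so that $\nu_a=0$. Take $\Delta=1/(10\sqrt M)$ and $p=\min\{1,\sqrt{m/n}/(50\epsilon)\}$, so $np\ge n_*/50$. By Lemma 3, the average regret is at least $np\Delta mM/4$.

An instance with at least $h$ active agents is $h$-thick. If $p=1$, we are done. Otherwise $h-1\le np/8$. An instance with fewer than $h$ active agents then has regret at most $(h-1)\Delta mM\le np\Delta mM/8$. So some $h$-thick instance has regret at least $np\Delta mM/8$.

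(b) Give the idle type costs $1$, capacities $k$ and threshold $0$. Take
$$p=\min\Big\{\frac12,\frac{\sqrt{m/n}}{50\epsilon}\Big\},\qquad\Delta=\frac1{10}\min\{M^{-1/2},(n_*M)^{-1/3}\}.$$
Let $R$ be the worst-case regret over instances with all capacities $k$. An idle agent loses at least $0.4$ per unit, and $1-p\ge1/2$. Hence $\sum_{a\ne j}\nu_a\le5R$ for each $j$. Either $R\ge m/(15000\Delta^2)$, or Lemma 3 applies to every $j$ and gives $R\ge np\Delta mM/4$. Both bounds are at least the claimed order. ∎

### 5.2 Information Limits under Stronger Privacy

**Theorem 3.** Let $d=\lceil\log_2(2/\epsilon)\rceil$. Suppose an algorithm is either

(i) $(\epsilon,0)$-procurement-private, or

(ii) $(\epsilon,\delta)$-user-level locally private with $\delta\le\epsilon^2/(mM)$.

Then its regret is $\Omega(mn_*\sqrt M/d)$ on some homogeneous instance.

*Proof.* Make all agents active and let $q\in[3/8,5/8]^m$. The tape score $\Lambda(X)=\nabla_q\ln\pi_q(X)$ has mean zero, covariance at most $5M\cdot\mathrm{Id}$, and norm at most $3M\sqrt m$. Put $v_a(y)=\nabla_q\ln f_a(\mathrm{act},q,y)$. We first show that
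$$I_a:=\mathbb E\|v_a(Y)\|^2=O(\epsilon^2d^2M).\tag{4}$$

*Case (i).* Fix a transcript $y$ of positive probability. It has positive probability at every $q'\in(0,1)^m$. Let $g(q')$ be $f_a(\mathrm{act},q',y)$ divided by the factor of a zero-capacity type, which does not depend on $q'$. Pure privacy and (1) give $e^{-\epsilon}\le g\le e^\epsilon$ on $(0,1)^m$.

For a unit vector $\mathbf e$, consider the polynomial $\phi(\zeta)=g(q+\zeta\mathbf e)-1$ on the complex disc $|\zeta|\le r=1/(8\sqrt M)$. The point $q'=q+(\operatorname{Re}\zeta)\mathbf e$ lies in $[1/4,3/4]^m$. Comparing one Bernoulli factor at a time,
$$|\pi_{q+\zeta\mathbf e}(X)|\le\pi_{q'}(X)\exp\big(8M(\operatorname{Im}\zeta)^2\big)\le e^{1/8}\pi_{q'}(X).$$
Since $\kappa_a\ge0$, we get $|\phi|\le e^{9/8}+1\le5$ on the disc. On the real diameter, $|\phi|\le2\epsilon$.

By Cauchy's estimates, the degree-$d$ Taylor polynomial of $\phi$ is within $5\cdot2^{-d}\le2.5\epsilon$ of $\phi$ on $[-r/2,r/2]$. Bernstein's inequality says that a degree-$d$ polynomial bounded by $A$ on $[-r/2,r/2]$ has derivative at most $2dA/r$ in absolute value at $0$. Thus $|\phi'(0)|\le72\epsilon d\sqrt M$. As $\mathbf e$ was arbitrary and $g\ge1/e$, (4) follows.

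*Case (ii).* Let $K_X$ be the law of $Y$ given that $a$'s tape is $X$, and let $P=\mathbb E_XK_X$. These laws are $(\epsilon,\delta)$-close. Hence $|K_X(y)-P(y)|\le2\epsilon P(y)+e_X(y)$, for some $e_X\ge0$ with $\sum_ye_X(y)\le2\delta$. Also $v_a(y)=\mathbb E[\Lambda(X_a)\mid Y=y]$. Since $\Lambda$ has mean zero,
$$I_a=\sum_y\mathbb E_X\big[\langle\Lambda(X),v_a(y)\rangle\,(K_X(y)-P(y))\big]\le2\epsilon\sqrt{5MI_a}+18\delta mM^2 .$$
This gives $I_a\le56\epsilon^2M$.

*From (4) to regret.* The score of $V_j$ is $\Lambda(X_j)+\sum_{a\ne j}v_a(Y)$. These $n$ terms are orthogonal. To see this, give each agent its own quality vector in (1), and differentiate the identity "total mass equals one" in the vectors of two different agents. So the Fisher information of $V_j$ has trace at most $mJ$, where $J=5M+C\epsilon^2d^2nM/m$ for an absolute constant $C$.

Draw $\xi$ uniformly from $[-\sigma,\sigma]^m$, where $\sigma=1/(4\sqrt J)\le1/8$. In any round, $|\partial_i\mathbb E_q\varphi_i|$ is at most the square root of the $i$-th diagonal entry of the Fisher information. Integration by parts gives
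$$\frac1m\sum_i\mathbb E[\xi_i\varphi_i]=\frac1m\sum_i\mathbb E\Big[\frac{\sigma^2-\xi_i^2}2\,\partial_i\mathbb E_q\varphi_i\Big]\le\frac{\sigma^2\sqrt J}2=\frac\sigma8 .$$
Since $\mathbb E|\xi_i|=\sigma/2$, (2) shows that the average regret is at least $3nmM\sigma/16=\Omega(mn_*\sqrt M/d)$. ∎

To reach the non-private rate, an algorithm must therefore use both $\delta>0$ and the randomness of the realisations.

### 5.3 Privacy Budget Allocation

A *coin with mean $\mu$* is a $\pm1$ random variable with expectation $\mu$. Every message of R-FCB is a coin. An agent's privacy loss is governed by the sum of the squared means of its coins, and we spend this budget in portions of $\lambda^2$. Set
$$\lambda=\frac{\epsilon}{6L^2\sqrt m},\qquad H=\frac{16L\sqrt n}\lambda=\frac{96L^3\sqrt{mn}}\epsilon .$$

A *level* is a number $b\in\{1,2,4,\dots\}$ with $4L^2b\le M$. There are at most $L$ levels. Let $N_{ij}$ be the number of units agent $j$ has bought from producer $i$. The agent *holds* $(i,b)$ once $N_{ij}\ge4L^2b$.

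Odd-numbered units feed the agent's own estimate. Even-numbered units are *reserved*: each is used for at most one coin and for nothing else.

### 5.4 R-FCB: Algorithm

**Algorithm 1 (R-FCB).** Start with public bounds $U_i=1$. In round $t$, do the following.

1. **Buy.** Agent $j$ is a *pioneer* at $i$ if it holds some level of $i$ and Pool has not yet been called for the highest level it holds. A pioneer sets $u_{ij}=\min\{U_i,\ \hat q_{ij}+\sqrt{L/N_{ij}}\}$, where $\hat q_{ij}$ is the mean of its odd units. Otherwise $u_{ij}=U_i$. The agent buys $s(\theta_j,u_{\cdot j})$.
2. **Count.** For each $(i,b)$ and each dyadic interval of rounds ending at $t$, every agent broadcasts a coin. Its mean is $\lambda$ if the agent first came to hold $(i,b)$ in that interval, and $0$ otherwise. Let $\hat C$ be $1/\lambda$ times the sum of the $(i,b)$-coins over the intervals in the binary decomposition of $[1,t]$.
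3. **Pool.** For each $(i,b)$, set $U_i\leftarrow\min\{U_i,\mathrm{Pool}(i,b,\hat C)\}$ if $\hat C\ge H$ and $\hat C$ has at least doubled since the last call for $(i,b)$, if any. Make at most $L$ calls for each $(i,b)$.

**Procedure 1 (Pool$(i,b,\hat C)$).** Start with $x=w=1/2$. While $w\ge16\sqrt{nL}/(\hat C\sqrt b)$, and for at most $L$ steps:

1. Set the gain $g=\min\{1,\lambda/(w\sqrt b)\}$.
2. Every agent broadcasts $b$ coins. A holder of $(i,b)$ takes $b$ unused reserved units from $i$, and for each realisation $X$ sends a coin with mean $g(X-x)$. The other agents send fair coins.
3. Discard any agent whose coins sum to more than $2\sqrt{bL}$ in absolute value. Let $S$ be the sum of the remaining coins.
4. Replace $x$ by the projection of $x+S/(\hat Cbg)$ onto $[0,1]$, and halve $w$.

Return $x+w$.

Reserved units never run out. An agent whose highest level is $b$ has used fewer than $2L^2b\le\lfloor N_{ij}/2\rfloor$ of them.

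We allow up to $\sqrt n$ *deviating* agents, who broadcast arbitrary coins based on their own data and the transcript. The others are *compliant*. Let $C$ be the current number of compliant holders of $(i,b)$.

**Lemma 4.** Let the compliant agents use any purchase rules that ignore their reserved units. With probability at least $1-\beta$, where $\beta=\delta/(1000nmM)$, the following hold throughout.

(a) $|\hat q_{ij}-q_i|\le\sqrt{L/N_{ij}}$ for compliant $j$.

(b) $|\hat C-C|\le H/4$.

(c) In Pool, $|x-q_i|\le w$. Neither limit of $L$ is reached, and the returned value lies in $[q_i,\ q_i+32\sqrt{nL}/(\hat C\sqrt b)]$.

*Proof.* Given the past, a holder's pooling coin has mean $g(q_i-x)$, because its reserved unit is fresh. By the Hoeffding and Azuma inequalities, each of the following fails with probability at most $2e^{-L}$:

- the bound (a), for given $i,j,N_{ij}$;
- for a given count, the centred sum of the at most $nL$ compliant coins is at most $L\sqrt{2n}$ in absolute value;
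- in a given step of Pool, a given compliant agent's centred sum is at most $\sqrt{2bL}$ in absolute value;
- in a given step of Pool, the centred sum over all compliant agents is at most $\sqrt{2nbL}$ in absolute value.

There are at most $nmM+mLT+(n+1)mL^3\le4nmML^3$ such events. Since $L^3\le e^{L/2}$, their total failure probability is at most $\beta$. Assume that none fails.

Deviating agents contribute at most $L\sqrt n$ coins to a count. So $|\hat C-C|\le(1+\sqrt2)L\sqrt n/\lambda\le H/4$, which is (b). At any call, therefore, $|1-C/\hat C|\le1/4$ and $H\le\hat C\le4n/3$. Thus there are fewer than $L$ calls for each $(i,b)$. The loop threshold is at least $12/(n\sqrt M)$, so each call takes fewer than $L$ steps.

Suppose $|x-q_i|\le w$, as holds initially. A compliant agent's sum is at most $\lambda\sqrt b+\sqrt{2bL}\le2\sqrt{bL}$ in absolute value, so it is not discarded. Including the deviating agents,
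$$|S-Cbg(q_i-x)|\le\sqrt{2nbL}+2\sqrt{nbL}\le4\sqrt{nbL}.$$
The new error is therefore at most
$$\frac w4+\frac{4\sqrt{nbL}}{\hat Cbg}=\frac w4+\max\Big\{\frac{4\sqrt{nL}}{\hat C\sqrt b},\ \frac{4w\sqrt{nL}}{\hat C\lambda}\Big\}\le\frac w2 .$$
The last inequality uses the loop condition and $\hat C\ge H$. Induction and the stopping rule give (c). ∎

### 5.5 R-FCB: $(\epsilon,\delta)$-DP Guarantees

**Theorem 4.** For $\delta\in(0,1)$, R-FCB is $(\epsilon,\delta)$-procurement-private. More strongly, the transcript laws are $(\epsilon,\delta)$-close under any two purchase rules of a compliant agent that ignore its reserved units. This holds even with $\sqrt n$ deviating agents.

In particular, the theorem covers any two fixed procurement histories, however many entries differ.

*Proof.* Fix $q$ and a compliant agent $j$. Let $Z$ collect the other agents' tapes and seeds, $j$'s odd units, and any randomness in $j$'s purchase rule. Let $P$ be the law of $(Z,Y)$.

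Let $P_0$ be the law when $j$ buys by the same rule but broadcasts only fair coins. Under $P_0$, the transcript has the same law as when $j$ buys nothing. In particular, that law does not depend on $j$'s rule.

Let $y_r$ be $j$'s $r$-th coin, and let $\mu_r$ be its mean under $P$ given $Z$ and the earlier transcript. These data determine $j$'s purchases so far, and an unused reserved unit is independent of them. So $\mu_r\in\{0,\lambda\}$ for a counting coin, and $\mu_r\in\{0,g(q_i-x)\}$ for a pooling coin. All other messages have the same conditional law in both runs. Hence
$$\frac{dP}{dP_0}=\prod_r(1+\mu_ry_r).$$

Let $G$ be the event that $|x-q_i|\le w$ in every step of Pool. It depends only on the transcript, so Lemma 4 gives it probability at least $1-\beta$ under both laws.

On $G$, one step of Pool adds at most $bg^2w^2\le\lambda^2$ to $\sum_r\mu_r^2$. For each $(i,b)$ there are at most $L^2$ steps, and at most $L$ counting coins with non-zero mean. Thus on $G$,
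$$\sum_r\mu_r^2\le\rho:=2mL^3\lambda^2=\frac{\epsilon^2}{18L}.$$

Put $\tilde\mu_r=\mu_r$ if $\sum_{r'\le r}\mu_{r'}^2\le\rho$, and $\tilde\mu_r=0$ otherwise. This sequence is predictable, and its squares sum to at most $\rho$. The sum $\sum\tilde\mu_ry_r$ is a martingale under $P_0$, and $\sum\tilde\mu_r(y_r-\tilde\mu_r)$ is one under $P$. By Hoeffding's lemma, each is sub-Gaussian with variance proxy $\rho$. So each exceeds $\sqrt{2\rho L}=\epsilon/3$ in absolute value with probability at most $2e^{-L}$.

On $G$ we have $\tilde\mu=\mu$ and $|\mu_r|\le1/2$, so $|\ln(1+\mu_ry_r)-\mu_ry_r|\le\mu_r^2$. Under either law, therefore,
$$\Big|\ln\frac{dP}{dP_0}\Big|\le\frac\epsilon3+2\rho\le\frac\epsilon2$$
except with probability $\beta+2e^{-L}\le\delta/3$. Thus $P$ and $P_0$ are $(\epsilon/2,\delta/3)$-close. Passing through the common transcript law under $P_0$, any two rules are $(\epsilon,(1+e^{1/2})\delta/3)$-close. Finally, $(1+e^{1/2})/3<1$. ∎

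### 5.6 R-FCB: Regret Guarantees

**Theorem 5.** R-FCB satisfies the following.

(a) On every instance, even with $\sqrt n$ deviating agents, each compliant agent has $\mathcal R_j=O(mk+Lm\sqrt M)$.

(b) If all agents comply, then
$$\mathcal R=O\big(L^2nmk+L^{5/2}m\sqrt{nM}+Lm\min\{n,H\}\sqrt M\big).$$

(c) If in addition the instance is $h$-thick with $h\ge5H/4$, the last term in (b) can be omitted.

*Proof.* Failure of Lemma 4 contributes at most $2nmM\beta\le1$. Otherwise all indices are at least $q$. By Lemma 1, it suffices to sum the overshoots over purchased units. Fix a producer $i$.

(a) Group an agent's rounds by the highest level it holds at the start of the round. It buys at most $\min\{M,4L^2+k\}$ units with no level, each with overshoot at most $1$. It buys at most $4L^2b+k$ units at level $b$.

At level $b$, a pioneer's overshoot is at most $2\sqrt{L/(4L^2b)}\le1/\sqrt b$. A non-pioneer's is at most $32\sqrt{nL}/(H\sqrt b)\le1/\sqrt b$. Since $b\le M/(4L^2)$, the total is at most
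$$\min\{M,4L^2+k\}+\sum_b\Big(4L^2\sqrt b+\frac k{\sqrt b}\Big)=O(k+L\sqrt M).$$

(b) Over all agents, the rounds with no level and the terms $k/\sqrt b$ contribute $O(L^2nk)$. It remains to charge $4L^2b$ units per agent at each level $b$.

Rank the agents in the order in which they come to hold $(i,b)$, breaking ties arbitrarily. During the level-$b$ rounds of the agent of rank $r$, we have $C\ge r$. If $r\ge5H/4$, then $\hat C\ge H$, so this agent is not a pioneer at level $b$. Hence at most $\min\{n,5H/4\}$ agents are ever pioneers at that level.

In a non-pioneer round, let $\hat C'\ge H$ be the count at the latest call for $(i,b)$. The doubling rule gives $r\le C\le2\hat C'+H/4\le9\hat C'/4$. By Lemma 4(c), the overshoot is at most $72\sqrt{nL}/(r\sqrt b)$. The remaining total is thus at most
$$\sum_b4L^2\sqrt b\,\Big(\min\{n,5H/4\}+72\sqrt{nL}\sum_{r=1}^n\frac1r\Big)=O\Big(L\sqrt M\big(\min\{n,H\}+L^{3/2}\sqrt n\big)\Big).\tag{5}$$
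Summing over producers proves (b).

(c) We show by induction that there are no pioneers. There are none in round 1. Suppose there have been none up to round $t$. Then in each round all agents gave their oracles the same vector $U$, with $q\le U\le\mathbf 1$.

By thickness, any $(i,b)$ held by one agent after round $t$ is held by at least $h$ agents. So $\hat C\ge h-H/4\ge H$, and Pool has been called for $(i,b)$ by the end of round $t$. There are therefore no pioneers in round $t+1$. The term $\min\{n,5H/4\}$ in (5) disappears. ∎

## 6 Minimax Results

### 6.1 Setup

Assume $0<\delta\le\epsilon/(1200n\ln(300n))$. For $1\le h\le n$, let $\mathcal R^*_h$ be the smallest worst-case regret over $h$-thick instances. The competing algorithms must be $(\epsilon,\delta)$-procurement-private on *all* instances.

### 6.2 Results

**Theorem 6 (All-or-nothing threshold).**
$$\mathcal R_h^*=\begin{cases}\tilde\Theta\big(nmk+mn_*\sqrt M\big)&\text{if }h\le1+\sqrt{mn}/(400\epsilon),\\[2pt]\tilde\Theta\big(nmk+m\sqrt{nM}\big)&\text{if }h\ge120L^3\sqrt{mn}/\epsilon .\end{cases}$$
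R-FCB attains both rates.

*Proof.* The upper bounds follow from Theorems 4 and 5, since $\sqrt n\le n_*$ and $\min\{n,H\}\le96L^3n_*$. The lower bounds follow from Theorems 1 and 2(a). ∎

**Corollary 1.** On homogeneous instances with $T\ge nk$,
$$\mathrm{FRR}=\begin{cases}\tilde\Theta(1)&\text{if }n\le m/(400\epsilon)^2,\\ \tilde\Theta(n^{-1/2})&\text{if }n\ge(120L^3)^2\,m/\epsilon^2 .\end{cases}$$

*Proof.* The instances in the lower bounds are homogeneous: those of Theorem 1 always, and those of Theorem 2(a) because $p=1$ in the first case. The upper bounds are Theorem 6 with $h=n$. The term $nmk$ is dominated because $T\ge nk$. Divide by the no-communication rate in Theorem 1. ∎

Theorem 2(a) uses agents who cannot buy at all. If everyone can buy from every producer, agents may also make purchases purely as cover. The next theorem determines how much this helps.

**Theorem 7.** Suppose all capacities are publicly known to equal $k$, so that only costs and thresholds are private. Then the minimax regret under $(\epsilon,\delta)$-procurement privacy is
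$$\tilde\Theta\Big(nmk+m\min\big\{n_*\sqrt M,\ (n_*M)^{2/3}\big\}\Big).$$

*Proof.* The lower bound follows from Theorems 1 and 2(b). If $n_*\le\sqrt M$, R-FCB gives the upper bound.

Otherwise put $N_0=(n_*M)^{2/3}\le nM$. For the first $\lceil N_0/(nk)\rceil$ rounds, all agents buy at full capacity and publish their realisations. This costs at most $2m(nk+N_0)$, and the messages do not depend on the types. Then run R-FCB on fresh units, initialising $U_i$ to the published mean plus $\sqrt{L/N_0}$, capped at $1$. Initialisation affects only the purchase rules, so Theorem 4 still applies.

Except with probability $2me^{-2L}$, each initial overshoot lies in $[0,2\sqrt{L/N_0}]$. The pioneer term in (5) accounts for $O(\min\{n,H\}M)$ units per producer. These units now cost $\tilde O(n_*M/\sqrt{N_0})=\tilde O(N_0)$.

The other terms are $\tilde O(nk+\sqrt{nM})$ per producer. If $n\ge M$, then $\sqrt{nM}\le nk$. If $n<M$, then $\sqrt{nM}\le n^{1/3}M^{2/3}\le N_0$. ∎

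*Discussion.* Across the threshold in Theorem 6, a polylogarithmic increase in thickness divides the term $mn_*\sqrt M$ by $\sqrt m/\epsilon$, up to logarithms. Theorem 3 shows that essentially this factor separates approximate procurement privacy from the two stronger notions. The separation is meaningful when $\sqrt m/\epsilon$ exceeds the hidden powers of $L$ and $T$ is large enough that $nmk$ is negligible.

The results have limits. We do not determine the regret in the window between the two thresholds. The upper threshold grows with $\ln T$, so it is a finite-horizon statement about large markets, and its constants are not tuned for practice. The oracle solves a knapsack-type problem exactly. Privacy relies on the realisations being independent Bernoulli draws that competitors do not see.

## 7 Conclusion and Future Work

We determined, up to logarithmic factors, the minimax cost of hiding entire procurement strategies in federated CMAB over a public channel. In thin markets the group pays as much as $n_*$ agents learning alone. In thick markets, residual reporting recovers the non-private rate.

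Locating the threshold up to a constant factor remains open. So does the effect of tolerating many more than $\sqrt n$ deviating agents. It would also be useful to know whether the same threshold behaviour appears when producers' qualities share a linear structure.
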